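\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\title{On the Breakdown Point of Data-Driven Controllers\\ for Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how many entries of the training data an adversary must corrupt before no algorithm can guarantee a stabilizing state-feedback gain. We consider a controllable system with $n$ states and $m\le n$ inputs, and one noise-free state trajectory of length $T$ generated by a generic, correctly recorded input. The answer is $\nu T/2$, up to an additive error of at most $\nu n(m+2)$, for an explicit index $\nu$ of the system. For a stable system, $\nu$ is the least number of nonzero entries of an eigenvector. For an unstable system, $\nu$ is either $1$ or $2$. It is $2$ for almost every unstable system with two or more inputs, so that in long experiments stabilization tolerates about twice as much corruption as identification. If the corruption is spread over the sensors, the system can be recovered exactly even when nearly half of the samples of every sensor are arbitrary. For bounded random inputs and a known bound on the system matrices, these limits persist under small noise, whose admissible level does not depend on $T$. Finally, given bounds on the system and a designed input that outgrows its free response, a polynomial-time decoder estimates the impulse response from any fixed fraction below $1/2$ of corrupted samples per sensor.
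\end{abstract}

\section{Introduction}
A controller computed from experimental data is only as trustworthy as the stored data. \citet{anguluri} studied this issue by letting an adversary add Gaussian noise to a subset of the entries of a recorded trajectory. They bounded the probability of instability for the linearization of a given differentiable algorithm. They also observed numerically that each entry matters less as the experiment gets longer, and argued that robustness follows when the data grow faster than their compromised part. This raises a basic question: \emph{how many entries can be compromised if the best possible algorithm is used?}

Later work has approached the question from two sides. On the side of the attacker, \citet{russo} compute poisoning attacks on specific algorithms, \citet{digge} defeat every nominally stabilizing design by rewriting the whole trajectory, and \citet{shinohara} show that an output channel is uninformative if all of its samples may be rewritten. On the side of the defender, \citet{yan} correct sparse errors in a new trajectory with the help of attack-free training data. \citet{xu} correct outliers for finite impulse response models, and \citet{kim} treat attacks that enter the dynamics rather than the record. \citet{kanakeri} use independent trajectories, of which a fraction $O(n^{-2})$ may be corrupted. For one trajectory with corrupted states, \citet{tyagi} obtain error bounds for stable noise-driven systems, when the corrupted times are chosen independently of the data and their fraction is small in terms of the number of parameters. When the model is known, the limits of resilience are well understood \citep{pasqualetti,fawzi,chong}. To our knowledge, the corresponding limit for data-driven stabilization has not been determined.

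In this paper we determine this limit for every controllable system, for static state feedback, without linearization, and against an adversary who knows everything. For noise-free data with $T$ samples per sensor and a generic input, the number $s^*$ of corrupted entries at which stabilization breaks down satisfies
\begin{align*}
\frac{\nu}{2}\big(T-2n(m+2)\big)\;\le\; s^*\;\le\;\Big\lceil \frac{\nu T}{2}\Big\rceil ,
\end{align*}
where $\nu$ is defined in \eqref{eq:index} (Theorem~\ref{thm:main}). For an unstable system the threshold is thus close to $T/2$ or close to $T$, regardless of the number of sensors. The main tool is an excitation property of random inputs that holds for all systems and all patterns of missing samples at once. The same property gives exact recovery under the Gaussian attacks of \citet{anguluri}, for all variances, as soon as each sensor keeps more than $3n(m+2)$ clean samples (Corollary~\ref{cor:exact}). It also shows that the threshold survives small noise (Theorem~\ref{thm:noise}). These results place no limit on computation. With prior bounds on the system and a designed input, we then give a polynomial-time decoder (Theorem~\ref{thm:poly}).

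We use the following notation. The spectral radius and the trace are $\rho(\cdot)$ and $\tr(\cdot)$. A matrix is \emph{stable} if $\rho<1$ and \emph{unstable} otherwise, and $K$ \emph{stabilizes} $(A,B)$ if $A+BK$ is stable. The Euclidean and spectral norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. The $i$-th canonical vector is $e_i$, and $\supp(Z)$ is the set of positions of the nonzero entries of $Z$. The letter $c$ denotes a positive absolute constant that may change between occurrences.

\section{Problem Setup}
We consider one experiment on the system
\begin{align}\label{eq:sys}
x(t+1)=Ax(t)+Bu(t),\qquad x(t)\in\R^n,\quad u(t)\in\R^m ,
\end{align}
which produces the training data
\begin{align*}
U=\begin{bmatrix}u(0)&\cdots&u(T-2)\end{bmatrix},\qquad
X=\begin{bmatrix}x(0)&\cdots&x(T-1)\end{bmatrix}\in\R^{n\times T}.
\end{align*}
We refer to the $i$-th row of $X$ as \emph{sensor} $i$. A data-driven algorithm is any map $F$ that returns a gain $K=F(U,\wt X)$ from $U$ and the corrupted data $\wt X=X+Z$. The number of nonzero entries in row $i$ of $Z$ is denoted by $s_i$. We make the following assumptions:
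\begin{itemize}
\item[(A1)] The pair $(A,B)$ is controllable and $m\le n$. The quantities $A$, $B$, and $x(0)$ are unknown.
\item[(A2)] The input $U$ is recorded correctly, and $T>D$, where $D=2n(m+2)$.
\item[(A3)] The positions and values of the nonzero entries of $Z$ may depend on $A$, $B$, $U$, $X$, and $F$.
\end{itemize}

A map that ignores the data can be right for one system by luck. We therefore measure robustness through data informativity \citep{vanwaarde}. Let $\mathcal C_s(\wt X)$ be the set of all pairs $(A',B')$, controllable or not, that have a trajectory $X'$ with input $U$ and $|\supp(\wt X-X')|\le s$. The \emph{breakdown number} of the experiment is
\begin{align*}
s^*=\min\big\{s:\ \text{for some $Z$ with $|\supp(Z)|\le s$, no gain stabilizes all of } \mathcal C_s(X+Z)\big\}.
\end{align*}
If $s<s^*$, the algorithm that returns a common stabilizing gain of $\mathcal C_s(\wt X)$ withstands every attack on $s$ entries. If $s\ge s^*$, some attack produces data on which every algorithm fails for one of the systems that could have generated them. Our objective is to compute $s^*$.

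\section{Breakdown results for data-driven state-feedback controllers}
Let $d(A)$ be the least number of nonzero entries of a complex eigenvector of $A$. By the Popov--Belevitch--Hautus (PBH) test, $d(A)$ is the least number of sensors whose removal destroys observability, which is the security index of model-based estimation \citep{fawzi,chong}. Call sensor $i$ \emph{dispensable} if some gain $K$ with $Ke_i=0$ stabilizes $(A,B)$. Define
\begin{align}\label{eq:index}
\nu=\begin{cases}
d(A), & \text{if $A$ is stable},\\
2, & \text{if $A$ is unstable, $d(A)\ge2$, and every sensor is dispensable},\\
1, & \text{otherwise}.
\end{cases}
\end{align}
Notice that $\nu\le d(A)$, and that $d(A)\ge 2$ if and only if every column of $A$ has a nonzero off-diagonal entry. When $\rank(B)\ge2$, the condition on dispensability is automatic. This is a special case of a theorem of \citet{kimura}, for which we include a short proof.

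\begin{lemma}\textbf{\emph{(Dispensable sensors)}}\label{lem:disp}
If $\rank(B)\ge2$ and $d(A)\ge2$, every sensor is dispensable.
\end{lemma}
\begin{proof}
Since $Ae_i$ is not a multiple of $e_i$, the open set $\{f\in\R^n:|f^\T Ae_i|<|f^\T e_i|\}$ is nonempty. The set $\mathcal E=\{(A-zI)^\T\xi: z\in\mathbb C,\ \xi\in\mathbb C^n,\ \xi^\T B=0\}$ is a polynomial image of a space of dimension at most $n-1$, so it lies in a proper algebraic set. Choose $f$ in the open set with $f\notin\mathcal E$ and $f^\T B\neq0$, and choose $g$ with $f^\T Bg=1$. The matrices $A_0=A-Bgf^\T A$ and $B_0=B(I-gf^\T B)$ have their ranges in $\mathcal H=f^\perp$.

We claim that $(A_0,B_0)$ is controllable on $\mathcal H$. Otherwise, there are $z$ and $\xi$ such that $\xi^\T$ is nonzero on $\mathcal H$, $\xi^\T B_0=0$, and $\xi^\T(A_0-zI)$ vanishes on $\mathcal H$. Subtracting a multiple of $f$ from $\xi$, we may assume that $\xi^\T Bg=0$. Then $\xi^\T B=0$, and $\xi^\T(A-zI)$ is a multiple of $f^\T$. This contradicts (A1) if the multiple is zero, and $f\notin\mathcal E$ if it is not.

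Hence $A_0+B_0K_1$ is nilpotent on $\mathcal H$ for some $K_1$. As $e_i\notin\mathcal H$, we may set $Ke_i=0$ and $K=-gf^\T A+(I-gf^\T B)K_1$ on $\mathcal H$. Then $A+BK$ leaves $\mathcal H$ invariant and is nilpotent there. Its remaining eigenvalue is $f^\T Ae_i/f^\T e_i\in(-1,1)$.
\end{proof}

Persistency of excitation concerns windows of consecutive samples, and an adversary can spoil every window at little cost. We need a notion that refers to an arbitrary set of times. Let $q=2n$. For $y\in\R^T$, real numbers $a=(a_0,\dots,a_q)$, and row vectors $b=(b_0,\dots,b_{q-1})$ with $b_j\in\R^{1\times m}$, let
\begin{align*}
(a\star y)(t)=\sum_{j=0}^{q}a_jy(t+j),\qquad (b\star u)(t)=\sum_{j=0}^{q-1}b_ju(t+j),\qquad 0\le t<T-q ,
\end{align*}
and define
\begin{align*}
\kappa_p(U)=\inf\Big\{T^{-1/2}\|a\star y-b\star u\|:\ a_q=1,\ \|b\|=1,\ y \text{ has at least $p$ zero entries}\Big\}.
\end{align*}
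Neither $a$ nor $y$ is bounded here, which is what allows unstable dynamics and arbitrary initial states.

\begin{lemma}\textbf{\emph{(Excitation on every set of times)}}\label{lem:exc}
Let the entries of $U$ be independent and uniform on $[-1,1]$. For $D<p\le T$ and $0<\varepsilon<1$,
\begin{align*}
\bP\big[\kappa_p(U)<\varepsilon\big]\le 2^{cnT}\varepsilon^{\,p-D}.
\end{align*}
In particular, $\kappa_{D+1}(U)>0$ for Lebesgue almost every $U\in\R^{m\times(T-1)}$.
\end{lemma}
\begin{proof}
Let $\ell=T-q$ and $k=p-q$. We use two known facts. First, a central section of codimension $k$ of the unit cube has volume at most $2^{k/2}$ \citep{ball}, and parallel sections are no larger by the Brunn--Minkowski inequality. Hence $Q\,\mathrm{vec}(U)$ has density at most $1$ whenever $Q$ has $k$ orthonormal rows. Second, $N\ge q$ real polynomials of degree at most $T$ in $q$ variables have at most $(50TN/q)^q$ sign patterns in $\{-,0,+\}^N$ \citep[Theorem~6.2.1]{matousek}.

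\emph{(One subspace)} Fix $b$ with $\|b\|=1$ and a subspace $\mathcal V\subset\R^\ell$ of codimension at least $k$. Write $b\star u=\mathcal B\,\mathrm{vec}(U)$. The matrix $G=\mathcal B\mathcal B^\T$ is Toeplitz with symbol $\|\sum_jb_jz^j\|^2\le q$ on $|z|=1$, so $\|G\|\le q$. By the Fej\'er--Riesz theorem, the symbol equals $|\beta(z)|^2$ for a real polynomial $\beta$ of degree less than $q$ with no zeros in $|z|<1$. The coefficient vector of $\beta$ has norm $1$, and factoring $\beta$ gives $1\le2^{q-1}|\beta(0)|$. Since $G$ is also the Gram matrix of $\ell$ consecutive shifts of this vector, the Cauchy--Binet formula gives $\det G\ge\beta(0)^{2\ell}\ge4^{-qT}$.

Let $E$ have $k$ orthonormal columns orthogonal to $\mathcal V$. By Fischer's inequality, $\det(E^\T GE)\ge q^{-(\ell-k)}\det G\ge8^{-qT}$. The first fact, with $Q=(E^\T GE)^{-1/2}E^\T\mathcal B$, shows that $E^\T(b\star u)$ has density at most $8^{qT/2}$. The unit ball of $\R^k$ has volume at most $(2\pi e/k)^{k/2}$, and $(T/k)^k\le e^T$. Therefore
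\begin{align}\label{eq:smallball}
\bP\big[\mathrm{dist}(b\star u,\mathcal V)\le3\varepsilon\sqrt T\big]\le 8^{qT/2}(2\pi e/k)^{k/2}(3\varepsilon\sqrt T)^k\le2^{cnT}\varepsilon^k .
\end{align}

\emph{(Reduction to finitely many subspaces)} Suppose that $\kappa_p(U)<\varepsilon$, as witnessed by $a$, $b$, and $y$. Let $v=a\star y$. Since $\|b\star u\|\le\sqrt{qmT}\le T$, we have $\|v\|\le2T$. Let $\mathcal A$ be the $\ell\times T$ matrix of $y\mapsto a\star y$. Then $v$ lies in the span of $T-p=\ell-k$ columns of $\mathcal A$. Let $J$ index a basis among these columns, and let $I$ be a set of $|J|$ rows that maximizes $|\det\mathcal A_{I,J}|$. The span is
\begin{align*}
\{v'\in\R^\ell: v'_{I^c}=Hv'_I\},\qquad H=\mathcal A_{I^c,J}\,\mathcal A_{I,J}^{-1}.
\end{align*}
By Cramer's rule, each entry of $H$ is, up to sign, a minor of $\mathcal A$ divided by $\det\mathcal A_{I,J}$. By the choice of $I$, it lies in $[-1,1]$. Round the entries of $H$ down to multiples of $\varepsilon/T^2$ to obtain $\wh H$, and let $\wh{\mathcal V}$ be the subspace defined by $\wh H$. It has codimension at least $k$, and $\mathrm{dist}(v,\wh{\mathcal V})\le\|H-\wh H\|\|v\|\le2\varepsilon\le\varepsilon\sqrt T$.

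Next, let $\wh b$ be the point nearest to $b$ in a fixed $(\varepsilon/\sqrt{qm})$-net of the unit sphere with at most $(3\sqrt{qm}/\varepsilon)^{qm}$ points. Then $\|(b-\wh b)\star u\|\le\varepsilon\sqrt T$, so that $\mathrm{dist}(\wh b\star u,\wh{\mathcal V})\le3\varepsilon\sqrt T$.

\emph{(Counting)} There are at most $4^T$ pairs $(I,J)$. For a fixed pair, $\wh H$ is determined by the sign of $\det\mathcal A_{I,J}$ and the signs of $g-\lambda\det\mathcal A_{I,J}$, where $g$ ranges over the numerators of the entries of $H$ and $\lambda$ over the multiples of $\varepsilon/T^2$ in $[-2,2]$. These are at most $6T^4/\varepsilon$ polynomials of degree at most $T$ in $a_0,\dots,a_{q-1}$. By the second fact, $(\wh b,\wh{\mathcal V})$ belongs to a family that does not depend on $U$ and has at most
\begin{align*}
4^T(300T^5/\varepsilon)^q(3\sqrt{qm}/\varepsilon)^{qm}\le2^{cnT}\varepsilon^{-q-qm}
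\end{align*}
members. Here we used $qm\le T$ and $\sqrt{qm}\le q$. Since $k-q-qm=p-D$, the claimed bound follows from \eqref{eq:smallball} and a union bound. For the last statement, take $p=D+1$, let $\varepsilon\to0$, and use $\kappa_p(\lambda U)=\lambda\kappa_p(U)$ for $\lambda>0$.
\end{proof}

Lemma~\ref{lem:exc} lets us treat each sensor on its own, so that no clean state vector is ever needed. The information carried by sensor $i$ is its vector of Markov parameters
\begin{align*}
h_i(A,B)=e_i^\T\begin{bmatrix}B&AB&\cdots&A^{2n-1}B\end{bmatrix}.
\end{align*}
The next two lemmas allow for noise, which will be used in Theorem~\ref{thm:noise}.

\begin{lemma}\textbf{\emph{(Agreement on one sensor)}}\label{lem:agree}
Let $R\ge\max\{1,\|A\|,\|A'\|\}$ and $\delta\ge0$, where $(A,B)$ and $(A',B')$ are arbitrary pairs. Let
\begin{align*}
x(t+1)=Ax(t)+Bu(t)+w(t),\qquad x'(t+1)=A'x'(t)+B'u(t)+w'(t),
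\end{align*}
with $\sum_t\|w(t)\|^2\le\delta^2T$ and $\sum_t\|w'(t)\|^2\le\delta^2T$. If $\sum_{t\in\Omega}|x_i(t)-x_i'(t)|^2\le4\delta^2T$ for a set $\Omega$ of $p$ times, then
\begin{align*}
\kappa_p(U)\,\|h_i(A,B)-h_i(A',B')\|\le(2R)^{cn}\delta .
\end{align*}
\end{lemma}
\begin{proof}
The difference $y=x_i-x_i'$ is the output of the system of order $q$ with matrices $\bar A=\mathrm{diag}(A,A')$, $\bar B=[B^\T\ B'^\T]^\T$, $\bar C=[e_i^\T\ \,{-e_i^\T}]$, and disturbance $\bar w=(w,w')$. Let $a(z)=\sum_ja_jz^j$ be the characteristic polynomial of $\bar A$, so that $\sum_j|a_j|\le(2R)^q$. By the Cayley--Hamilton theorem,
\begin{align*}
a\star y=b\star u+\pi\star\bar w,\qquad \pi_j=\sum_{l=j+1}^qa_l\bar C\bar A^{l-1-j},\qquad b_j=\pi_j\bar B ,
\end{align*}
where $\sum_j\|\pi_j\|\le(2R)^{cn}$. Let $y^0$ equal $y$ outside $\Omega$ and zero on $\Omega$. Then $\|y-y^0\|\le2\delta\sqrt T$, and so $\|a\star y^0-b\star u\|\le(2R)^{cn}\delta\sqrt T$. By the definition of $\kappa_p$, we obtain $\kappa_p(U)\|b\|\le(2R)^{cn}\delta$. Finally,
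\begin{align*}
\sum_{l\ge0}e_i^\T(A^lB-A'^lB')z^{-l-1}=\frac{1}{a(z)}\sum_jb_jz^j ,
\end{align*}
and $|a(z)|\ge1$ on $|z|=2R$. Cauchy's estimate on this circle gives $\|h_i(A,B)-h_i(A',B')\|\le(2R)^{cn}\|b\|$.
\end{proof}

\begin{lemma}\textbf{\emph{(Common stabilizing gain)}}\label{lem:gain}
Let $\mathcal C$ be a set of pairs that contains $(A,B)$, and let $\omega\ge0$. Assume that, for any two members of $\mathcal C$, the vectors $h_i$ differ by more than $\omega$ for at most $\nu-1$ sensors. If $\omega=0$, one gain stabilizes all of $\mathcal C$. The same holds if $\|[A'\ B']\|\le R$ on $\mathcal C$ and $\omega\le\omega_0$, where $\omega_0>0$ depends only on $A$, $B$, and $R$.
\end{lemma}
\begin{proof}
For each set $I$ of $\nu-1$ sensors, fix a gain $K_I$ that stabilizes $(A,B)$ and whose columns in $I$ are zero. This is possible by \eqref{eq:index}, and we take $K_I=0$ when $A$ is stable. Let $C_I$ be the identity matrix without the rows in $I$, so that $K_I$ is an output feedback through $C_I$. Since $|I|<d(A)$, the triple $(A,B,C_I)$ is minimal.

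Suppose that $h_i(A',B')=h_i(A,B)$ for all $i\notin I$. Then $(A',B',C_I)$ and $(A,B,C_I)$ have order $n$ and share $2n$ Markov parameters. They have the same transfer function, and by minimality they are similar. Hence $A'+B'K_I$ is similar to $A+BK_I$ and is stable. By compactness and the continuity of $\rho$, there is $\omega_0>0$ such that, for every $I$, the gain $K_I$ also stabilizes each pair of norm at most $R$ with $\|h_i(A',B')-h_i(A,B)\|\le2\omega_0$ for all $i\notin I$.

Thus every member of $\mathcal C$ is stabilized by some $K_I$. If $A$ is stable or $\nu=1$, there is only one such gain. It remains to treat $\nu=2$. Suppose that one member differs from $(A,B)$ by more than $2\omega$ on sensor $i$, and a second does so on sensor $j\ne i$. By hypothesis, the first is within $\omega$ of $(A,B)$ on $j$, and the second is within $\omega$ of $(A,B)$ on $i$. They then differ from each other by more than $\omega$ on both $i$ and $j$, a contradiction. Hence a single set $I=\{i\}$ serves for all of $\mathcal C$.
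\end{proof}

We now present the main result.

\begin{theorem}\textbf{\emph{(Breakdown number of data-driven stabilization)}}\label{thm:main}
For almost every input $U$, the following holds for all controllable pairs $(A,B)$ and all initial states:
\begin{align}\label{eq:main}
\frac{\nu\,(T-D)}{2}\le s^*\le\Big\lceil\frac{\nu T}{2}\Big\rceil .
\end{align}
The upper bound holds for every $U$, and it remains true if $\mathcal C_s$ is restricted to controllable pairs.
\end{theorem}
\begin{proof}
\emph{(Lower bound)} By Lemma~\ref{lem:exc} we may assume that $\kappa_{D+1}(U)>0$. Lemma~\ref{lem:agree} with $\delta=0$ then gives, for any two pairs and any of their trajectories,
\begin{align}\label{eq:distance}
h_i(A',B')\neq h_i(A'',B'')\quad\Longrightarrow\quad x_i'(t)=x_i''(t)\ \text{ for at most $D$ times } t.
\end{align}
Let $2s<\nu(T-D)$ and $|\supp(Z)|\le s$. Any two members of $\mathcal C_s(X+Z)$ have trajectories that differ in at most $2s$ entries. By \eqref{eq:distance}, their vectors $h_i$ differ for at most $\nu-1$ sensors. Lemma~\ref{lem:gain} shows that $s<s^*$.

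\emph{(Upper bound)} Suppose that a pair $(A',B')$ shares no stabilizing gain with $(A,B)$, and has a trajectory $X'$ that differs from $X$ in at most $j$ rows. Taking half of the entries of these rows from $X$ and the rest from $X'$ shows that $s^*\le\lceil jT/2\rceil$. We describe three attacks, of which the first two use this observation.

(a) Let $v$ be an eigenvector of $A$ with $d(A)$ nonzero entries. The real and imaginary parts of $v$ span an $A$-invariant subspace $\mathcal V$. Let $\xi\in\mathcal V$ be a unit vector and $A'=A+\tau\xi\xi^\T$. The pair $(A',B)$ is controllable for $\tau=0$, hence for all but finitely many $\tau$, and we choose such a $\tau\ge2n$. With $x'(0)=x(0)$, the difference $x'(t)-x(t)$ stays in $\mathcal V$, so at most $d(A)$ rows change. For every $K$ we have $\tr(A'+BK)-\tr(A+BK)=\tau\ge2n$, whereas a stable matrix has trace in $(-n,n)$. Thus $s^*\le\lceil d(A)T/2\rceil$. This settles the cases where $A$ is stable or $d(A)=1$.

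(b) Let $A$ be unstable, let $d(A)\ge2$, and suppose that sensor $i$ is not dispensable. By Lemma~\ref{lem:disp}, $B=\beta g^\T$ for some vectors $\beta$ and $g$. The set $\mathcal K=\{k\in\R^n:\rho(A+\beta k^\T)<1\}$ is connected. Indeed, pole placement identifies it affinely with the set of stable monic real polynomials, which is connected, as one sees by shrinking the roots to zero. Since $k_i\ne0$ on $\mathcal K$, the sign of $k_i$ is constant there. Let $S=I-2e_ie_i^\T$. Then $SX$ is a trajectory of $(SAS,SB)$ and differs from $X$ in row $i$ only. If $K$ stabilized both pairs, then $k=K^\T g$ and $Sk$ would both lie in $\mathcal K$, which is impossible. Thus $s^*\le\lceil T/2\rceil$.

(c) Let $A$ be unstable. For every $i$ and every $g\in\R^n$ with $g_i\ne-1$, let $S=I+e_ig^\T$. Since $SX$ differs from $X$ in row $i$ only, the pair $(SAS^{-1},SB)$ belongs to $\mathcal C_T(X)$. If $K$ stabilizes all these pairs, then
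\begin{align*}
\tr(SAS^{-1}+SBK)=\tr(A+BK)+g^\T BKe_i
\end{align*}
is bounded in $g$. Hence $BKe_i=0$ for every $i$, and $A+BK=A$ is unstable, a contradiction. Thus $s^*\le T$, which settles the remaining case.
\end{proof}

Theorem~\ref{thm:main} has several consequences. First, identification of $(A,B)$ is always impossible at $\lceil T/2\rceil$ corrupted entries, because the adversary can flip the sign of half of one row. If $A$ is unstable and $\nu=2$, stabilization remains possible up to nearly $T$ entries. By Lemma~\ref{lem:disp}, this covers almost every unstable system with $m\ge2$. The algorithm may then be unable to tell which samples of a sensor are true, but it can tell which sensor is in doubt, and it returns a gain that does not use it. Second, with a known model one can correct the complete falsification of fewer than $d(A)/2$ sensors \citep{fawzi}. Data-driven design reaches the same order, $d(A)T/2$ entries, for stable systems, but cannot afford one whole sensor for unstable systems. Third, no choice of input improves on a generic one by more than an additive term independent of $T$.

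Regarding the attacks, the use of the trace to certify instability comes from \citet{anguluri}. Attack (a) is a localized version of the spectral shift of \citet{digge}, and (c) uses the change of coordinates of \citet{shinohara}. All three concentrate on few sensors. Much more corruption can be tolerated if it is spread out or random, as we show next.

\begin{corollary}\textbf{\emph{(Exact recovery)}}\label{cor:exact}
Let $F$ select a pair and a trajectory that minimize the largest number of mismatches with $\wt X$ in a row, and return a stabilizing gain of that pair if there is one. For almost every $U$, the selected pair is $(A,B)$ in each of the following cases:
\begin{itemize}
\item[(i)] for every $Z$ with $s_i<(T-D)/2$ for all $i$;
\item[(ii)] with probability one, if $Z$ has independent Gaussian entries of arbitrary positive variances on a fixed support with $s_i<T-3D/2$ for all $i$.
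\end{itemize}
\end{corollary}
\begin{proof}
It suffices to show that the selected trajectory agrees with $X$ in more than $D$ entries of each row. Then \eqref{eq:distance} gives $A'^jB'=A^jB$ for $j\le n$, and controllability gives $(A',B')=(A,B)$. In case (i), both trajectories have fewer than $(T-D)/2$ mismatches per row, and the claim follows.

In case (ii), a row of any trajectory obeys a recursion of order $n$ driven by $U$. It is therefore a polynomial function of $n+nm$ coefficients and $n$ initial values, that is, of $D/2$ parameters. Its possible values on any $D/2+1$ positions form a null set. Hence, almost surely, no trajectory matches more than $D/2$ corrupted entries of a row. The selected trajectory matches more than $3D/2$ entries of each row, because $X$ does. More than $D$ of these entries are clean.
\end{proof}

We now add process and measurement noise. Let
\begin{align}\label{eq:noisy}
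x(t+1)=Ax(t)+Bu(t)+w(t),\qquad \wt X=X+V+Z ,
\end{align}
and suppose that, for known $R\ge1$ and $\delta\ge0$,
\begin{align}\label{eq:bounds}
\|[A\ B]\|\le R,\qquad \textstyle\sum_t\|w(t)\|^2\le\delta^2T,\qquad \|V\|_F^2\le\delta^2T .
\end{align}
The adversary may also choose $w$ and $V$. Given a budget on $\supp(Z)$ that the true attack obeys, call a pair \emph{consistent} if it can produce $\wt X$ through \eqref{eq:noisy} within this budget and the bounds \eqref{eq:bounds}.

\begin{theorem}\textbf{\emph{(Noisy data)}}\label{thm:noise}
Let $0<\eta<1$ and $T\ge2D/\eta$, and let the entries of $U$ be independent and uniform on $[-1,1]$. With probability at least $1-2^{-nT}$, the following holds for all controllable pairs, initial states, and noises that satisfy \eqref{eq:bounds}.
\begin{itemize}
\item[(i)] For the budget $|\supp(Z)|\le(1-\eta)\nu T/2$, one gain stabilizes all consistent pairs whenever $\delta\le\delta_0$, where $\delta_0>0$ depends only on $A$, $B$, $R$, and $\eta$.
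\item[(ii)] For the budget $\max_is_i\le(1-\eta)T/2$, every consistent pair satisfies
\begin{align*}
\|[A'-A\ \ B'-B]\|\le2^{cn/\eta}(2R)^{cn}\,\delta/\sigma,
\end{align*}
where $\sigma$ is the $n$-th singular value of $[B\ AB\ \cdots\ A^{n-1}B]$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $p=\lceil\eta T\rceil$, so that $p-D\ge\eta T/2$. By Lemma~\ref{lem:exc}, $\kappa_p(U)\ge2^{-cn/\eta}$ with probability at least $1-2^{-nT}$. Consider two consistent pairs, whose attacks have $s_i'$ and $s_i''$ entries in row $i$. If $s_i'+s_i''\le(1-\eta)T$, then row $i$ has $p$ entries that neither attack touches. On these entries the two trajectories differ only by measurement noise, of norm at most $2\delta\sqrt T$. By Lemma~\ref{lem:agree}, the two vectors $h_i$ differ by at most $\omega=2^{cn/\eta}(2R)^{cn}\delta$.

In case (i), $s_i'+s_i''>(1-\eta)T$ for at most $\nu-1$ sensors, and Lemma~\ref{lem:gain} applies once $\omega\le\omega_0$. In case (ii), the bound holds for every sensor, so $E_j=A'^jB'-A^jB$ has norm at most $\sqrt n\,\omega$ for $j\le n$. We have $B'-B=E_0$ and
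\begin{align}\label{eq:ls}
(A'-A)A^jB=E_{j+1}-A'E_j,\qquad 0\le j<n .
\end{align}
Thus $\sigma\|A'-A\|\le2Rn\omega$. The claim follows because $\sigma\le\sqrt nR^n$.
\end{proof}

The bounds in Theorem~\ref{thm:noise} do not depend on $T$, on $x(0)$, or on the size of the outliers, although the state may grow exponentially. However, the algorithms above search over supports, and the noise gain is exponential in $n$. To conclude this section, we address both points by designing the input. In place of \eqref{eq:bounds}, suppose that we know $r>0$, $\Gamma\ge1$, and $\lambda,\delta\in(0,1)$ such that, for all $t\geq 0$,
\begin{align}\label{eq:prior}
\|A^t\|\le\Gamma(\lambda r)^t,\quad \|B\|\le\Gamma r,\quad\|x(0)\|\le\Gamma,\quad\|w(t)\|\le\delta r^{t+1},\quad|V_{it}|\le\delta r^t .
\end{align}
Any $r>\rho(A)$ satisfies the first three bounds for suitable $\Gamma$ and $\lambda$. Define
\begin{align*}
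L=2n+\Big\lceil\frac{\log(2\Gamma\sqrt m/\delta)}{1-\lambda}\Big\rceil,\qquad
\theta_i^\T=e_i^\T\begin{bmatrix}r^{-1}B&r^{-2}AB&\cdots&r^{-L}A^{L-1}B\end{bmatrix}.
\end{align*}
The decoder below is a real-valued form of the concatenation and reliability weighting of \citet{forney}. Exponentially growing inputs were used for identification by \citet{chen}.

\begin{theorem}\textbf{\emph{(Polynomial-time decoding)}}\label{thm:poly}
For every $\eta\in(0,1)$ there is a constant $C_\eta$, depending only on $\eta$, with the following property. For $T\ge C_\eta mL^2$, there is a random input with $\|u(t)\|_\infty\le2r^t$, and an algorithm that returns $\wh\theta_1,\dots,\wh\theta_n$ and an index $i^*$ in $C_\eta\,\mathrm{poly}(T)$ arithmetic operations. With probability at least $1-e^{-mL}$ over the input, for all systems and noises that satisfy \eqref{eq:prior} and all $Z$, the bound
\begin{align*}
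\|\wh\theta_i-\theta_i\|\le C_\eta\,\frac{\Gamma\delta}{1-\lambda}
\end{align*}
holds (i) for every $i$ with $s_i\le(1-\eta)T/2$, and (ii) for every $i\ne i^*$ if $|\supp(Z)|\le(1-\eta)T$.
\end{theorem}
\begin{proof}
\emph{(Input)} Let $\zeta=\eta/20$, $k=\lceil2/\zeta^2\rceil$, $M=\lceil k/\zeta\rceil$, and $P=\lfloor T/M\rfloor-L$. For $C_\eta$ large we have $(1-\zeta)T\le MP\le T$, and so $(M-k)P\ge(1-2\zeta)T$. Fix unit vectors $\alpha_1,\dots,\alpha_M\in\R^k$ of which any $k$ are linearly independent. There is $c_\eta\ge1$ such that $\|\psi\|\le c_\eta$ whenever $|\alpha_j^\T\psi|\le1$ for $k$ indices $j$.

Let $\Xi(0),\dots,\Xi(L+P-1)\in\R^{m\times k}$ have independent entries, uniform on $[-\sqrt{3/k},\sqrt{3/k}]$. At time $t=(j-1)(L+P)+\tau$, with $1\le j\le M$ and $0\le\tau<L+P$, apply $u(t)=r^t\Xi(\tau)\alpha_j$. Apply zero at the remaining times. From now on, $\tau$ ranges over the $P$ values $L\le\tau<L+P$. Let
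\begin{align*}
\Phi_\tau=\begin{bmatrix}\Xi(\tau-1)^\T&\cdots&\Xi(\tau-L)^\T\end{bmatrix}\in\R^{k\times mL}.
\end{align*}
For a fixed sensor $i$, let $y_{j\tau}=r^{-t}\wt X_{it}$. If this entry is not corrupted, then
\begin{align}\label{eq:reg}
|y_{j\tau}-\alpha_j^\T\Phi_\tau\theta_i|\le\bar\delta:=4\Gamma\delta/(1-\lambda).
\end{align}
Indeed, $\lambda^L\le\delta/(2\Gamma\sqrt m)$ and $\|\Xi(\tau)\alpha_j\|\le\sqrt{3m}$. By \eqref{eq:prior}, the initial state, the inputs older than $L$ steps, the process noise, and the measurement noise each contribute at most $\Gamma\delta/(1-\lambda)$.

\emph{(A property of the input)} With probability at least $1-e^{-mL}$,
\begin{align}\label{eq:flat}
f(\Delta):=\frac1P\sum_\tau\big|\,\|\Phi_\tau\Delta\|-\|\Delta\|\,\big|\le4\zeta\|\Delta\|\qquad\text{for all }\Delta\in\R^{mL}.
\end{align}
To see this, fix a unit vector $\Delta$. Then $\|\Phi_\tau\Delta\|^2$ is a sum of $k$ independent terms with mean $1/k$ and variance at most $2/k^2$, so $\mathbb E[f(\Delta)]\le\sqrt{2/k}\le\zeta$. Moreover, $f(\Delta)$ is a $\sqrt{L/P}$-Lipschitz function of the entries of $\Xi$, and each entry is a $1$-Lipschitz function of a standard Gaussian variable. Gaussian concentration gives $\bP[f(\Delta)>2\zeta]\le\exp(-\zeta^2P/(2L))$. For $C_\eta$ large, a union bound shows that, with the stated probability, $f\le2\zeta$ on a $\zeta$-net of the unit sphere with at most $(3/\zeta)^{mL}$ points. The maximum $\bar f$ of $f$ on the sphere then satisfies $\bar f\le2\zeta+(1+\bar f)\zeta$, which proves \eqref{eq:flat}.

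\emph{(Decoder)} For each $\tau$, find $\psi_\tau\in\R^k$ that minimizes the number $\wh N_\tau$ of indices $j$ with $|y_{j\tau}-\alpha_j^\T\psi_\tau|>\bar\delta$. This takes at most $2^M$ linear programs, whose size depends only on $\eta$. Let $\gamma_\tau=\max\{0,M-k-2\wh N_\tau\}$. Let $\wh\theta_i$ minimize the convex function
\begin{align*}
J(\theta)=\sum_\tau\gamma_\tau\|\psi_\tau-\Phi_\tau\theta\|
\end{align*}
to accuracy $T\bar\delta$ over the ball of radius $\Gamma^2/(1-\lambda)$, which contains $\theta_i$. The ellipsoid method needs $\mathrm{poly}(T)$ operations, since $J$ is $\mathrm{poly}(T)$-Lipschitz and $\log(\Gamma/\delta)\le T$. Let $\omega=c_\eta\bar\delta/\zeta$, and let $\mu_i$ be the number of pairs $(j,\tau)$ with $|y_{j\tau}-\alpha_j^\T\Phi_\tau\wh\theta_i|>\bar\delta+2\omega$. Let $i^*$ maximize $\mu_i$.

\emph{(Proof of (i))} Let $N_\tau$ be the number of corrupted entries among $y_{1\tau},\dots,y_{M\tau}$. By \eqref{eq:reg}, $\wh N_\tau\le N_\tau$. Call $\tau$ \emph{good} if $N_\tau+\wh N_\tau\le M-k$, and \emph{bad} otherwise. If $\tau$ is good, then $k$ entries are both clean and fitted, so $\|\psi_\tau-\Phi_\tau\theta_i\|\le2c_\eta\bar\delta$. Also, $\gamma_\tau\ge M-k-2N_\tau$. If $\tau$ is bad, then $-\gamma_\tau\ge M-k-2N_\tau$, as one checks for both values in the definition of $\gamma_\tau$. Therefore
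\begin{align*}
\sum_{\rm good}\gamma_\tau-\sum_{\rm bad}\gamma_\tau\ge(M-k)P-2s_i\ge18\zeta T .
\end{align*}
Let $\Delta=\wh\theta_i-\theta_i$. Using the triangle inequality, $\gamma_\tau\le M$, and \eqref{eq:flat}, we obtain
\begin{align*}
T\bar\delta\ge J(\wh\theta_i)-J(\theta_i)
&\ge\sum_{\rm good}\gamma_\tau\big(\|\Phi_\tau\Delta\|-4c_\eta\bar\delta\big)-\sum_{\rm bad}\gamma_\tau\|\Phi_\tau\Delta\|\\
&\ge(18\zeta-4\zeta)T\|\Delta\|-4c_\eta\bar\delta\,T .
\end{align*}
Hence $\|\Delta\|\le\omega$.

\emph{(Proof of (ii))} By \eqref{eq:flat}, for every $\Delta$ we have $\|\Delta\|/2\le\|\Phi_\tau\Delta\|\le2\|\Delta\|$ for all but $8\zeta P$ values of $\tau$. Suppose that $\Delta=\wh\theta_i-\theta_i$ has norm greater than $4c_\eta(\bar\delta+\omega)$. For each non-exceptional $\tau$, fewer than $k$ indices $j$ satisfy $|\alpha_j^\T\Phi_\tau\Delta|\le2(\bar\delta+\omega)$. By \eqref{eq:reg}, all other clean entries are counted in $\mu_i$, so
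\begin{align*}
\mu_i\ge(1-8\zeta)(M-k)P-s_i\ge(1-10\zeta)T-s_i .
\end{align*}
By part (i), $s_i>(1-\eta)T/2$. Every other sensor $l$ thus has $s_l\le(1-\eta)T-s_i<(1-\eta)T/2$, and part (i) gives $\|\wh\theta_l-\theta_l\|\le\omega$. It follows that $\mu_l\le s_l+8\zeta T\le(1-12\zeta)T-s_i<\mu_i$. Hence $i=i^*$.
\end{proof}

Theorem~\ref{thm:poly} covers both thresholds of unstable systems, up to the factor $1-\eta$. Below the first, all sensors are decoded, and $(A,B)$ can be estimated by least squares as suggested by \eqref{eq:ls}. Below the second, all sensors except a known one are decoded. By the proof of Lemma~\ref{lem:gain}, this information suffices for stabilization when $\nu=2$ and $\delta$ is small. The computation of the gain is then a model-based problem, and is not included in the stated running time.

\begin{remark}\textbf{(Differentiable algorithms)}
For $T\ge D+3$, the pair selected in Corollary~\ref{cor:exact} does not change when any single entry of the nominal data is changed. No differentiable map, as assumed by \citet{anguluri}, can have this invariance and stabilize every controllable system. Its Jacobian would vanish at all nominal data, so it would return the same gain for all pairs $(A+\tau I,B)$, $\tau\in\R$.
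\end{remark}

\begin{remark}\textbf{(Scope of the results)}
The additive gap in \eqref{eq:main} is not closed here. The constant $C_\eta$ is large, and for $\rho(A)\ge1$ the input in Theorem~\ref{thm:poly} grows exponentially. We do not know whether the thresholds can be reached in polynomial time for all unstable systems with the bounded inputs of Theorem~\ref{thm:noise}.
\end{remark}

\section{Illustrative examples}
We first evaluate our bounds on the vehicle model used by \citet{anguluri}. It consists of two double integrators, so that $n=4$, $m=2$, and $D=32$, and the experiment has $T=500$ samples per sensor. In that study, Gaussian noise on $50$ of the $2000$ entries leads to a probability of instability that grows with the variance. Here $\rho(A)=1$ and $e_1$ is an eigenvector, so $\nu=1$. For almost every input, Theorem~\ref{thm:main} gives
\begin{align*}
234\le s^*\le250 .
\end{align*}
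For the upper bound, it suffices to replace $250$ samples of the first position with those of the system in which $A_{11}=9$. By Corollary~\ref{cor:exact}, the system is recovered exactly under arbitrary corruption of $233$ samples per sensor, or $932$ entries in total. Under Gaussian corruption of any variance, the probability of instability is zero with up to $451$ corrupted samples per sensor, or $1804$ entries in total.

The batch reactor of \citet{depersis} has the same dimensions. It is unstable, $B$ has rank $2$, and every column of $A$ has a nonzero off-diagonal entry. Thus $\nu=2$ and $T-32\le s^*\le T$. With $T=100$, for instance, $50$ corrupted entries can prevent identification, while a stabilizing gain can still be guaranteed under $67$.

Both thresholds also occur with a single input. Let
\begin{align*}
A=\begin{bmatrix}0&1\\-a_0&-a_1\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},
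\end{align*}
with $A$ unstable. A gain that ignores the first sensor leaves the coefficient $a_0$ of the characteristic polynomial unchanged, and a gain that ignores the second leaves $a_1$ unchanged. Also, $d(A)=2$ exactly when $a_0\ne0$. Hence $\nu=2$ if $0<|a_0|<1$ and $|a_1|<2$, and $\nu=1$ otherwise.

\section{Conclusion}
We have determined, up to a term independent of the length of the experiment, how many entries of a state trajectory can be corrupted before no algorithm can guarantee a stabilizing static gain for a controllable system. The answer is governed by the sparsest eigenvector when the system is stable. When it is unstable, the answer is either half of one sensor's record or one whole record. The threshold persists under small noise, and with a designed input and prior bounds the corrupted data can be decoded in polynomial time. Open directions include efficient decoding with bounded inputs, corruption of the recorded inputs, and the breakdown number of dynamic and output-feedback controllers.

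\begin{thebibliography}{99}\small

\bibitem[Anguluri et~al.(2020)]{anguluri}
R.~Anguluri, A.~A. Al~Makdah, V.~Katewa, and F.~Pasqualetti. On the robustness of data-driven controllers for linear systems. In \emph{Learning for Dynamics and Control}, 2020. arXiv:1912.10231.

\bibitem[Ball(1989)]{ball}
K.~Ball. Volumes of sections of cubes and related problems. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Mathematics 1376. Springer, 1989.

\bibitem[Chen and Hazan(2021)]{chen}
X.~Chen and E.~Hazan. Black-box control for linear dynamical systems. In \emph{Conference on Learning Theory}, 2021.

\bibitem[Chong and Kuijper(2016)]{chong}
M.~S. Chong and M.~Kuijper. Characterising the vulnerability of linear control systems under sensor attacks using a system's security index. In \emph{IEEE Conference on Decision and Control}, 2016.

\bibitem[De~Persis and Tesi(2020)]{depersis}
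C.~De~Persis and P.~Tesi. Formulas for data-driven control: Stabilization, optimality, and robustness. \emph{IEEE Transactions on Automatic Control}, 65(3), 2020.

\bibitem[Digge et~al.(2026)]{digge}
V.~Digge, M.~Vanelli, A.~W. Al-Dabbagh, J.~M. Hendrickx, and G.~Bianchin. Data poisoning attacks can systematically destabilize data-driven control synthesis. arXiv:2604.08392, 2026.

\bibitem[Fawzi et~al.(2014)]{fawzi}
H.~Fawzi, P.~Tabuada, and S.~Diggavi. Secure estimation and control for cyber-physical systems under adversarial attacks. \emph{IEEE Transactions on Automatic Control}, 59(6), 2014.

\bibitem[Forney(1966)]{forney}
G.~D. Forney. \emph{Concatenated Codes}. MIT Press, 1966.

\bibitem[Kanakeri and Mitra(2025)]{kanakeri}
V.~Kanakeri and A.~Mitra. Outlier-robust linear system identification under heavy-tailed noise. arXiv:2501.00421, 2025.

\bibitem[Kim and Lavaei(2026)]{kim}
J.~Kim and J.~Lavaei. System identification under noise and attack regimes: Agnostic and composite robustness. arXiv:2602.07288, 2026.

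\bibitem[Kimura(1975)]{kimura}
H.~Kimura. Pole assignment by gain output feedback. \emph{IEEE Transactions on Automatic Control}, 20(4), 1975.

\bibitem[Matou\v{s}ek(2002)]{matousek}
J.~Matou\v{s}ek. \emph{Lectures on Discrete Geometry}. Springer, 2002.

\bibitem[Pasqualetti et~al.(2013)]{pasqualetti}
F.~Pasqualetti, F.~D\"orfler, and F.~Bullo. Attack detection and identification in cyber-physical systems. \emph{IEEE Transactions on Automatic Control}, 58(11), 2013.

\bibitem[Russo and Proutiere(2021)]{russo}
A.~Russo and A.~Proutiere. Poisoning attacks against data-driven control methods. arXiv:2103.06199, 2021.

\bibitem[Ruwanpathirana and Tyagi(2026)]{tyagi}
A.~K. Ruwanpathirana and H.~Tyagi. RobustLDS: Learning linear dynamical systems under adversarial corruptions. arXiv:2610.11906, 2026.

\bibitem[Shinohara et~al.(2026)]{shinohara}
T.~Shinohara, H.~Sandberg, and K.~H. Johansson. Data-driven control from poisoned data: Fundamental limitations and Secure DeePC. arXiv:2606.20301, 2026.

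\bibitem[van Waarde et~al.(2020)]{vanwaarde}
H.~J. van Waarde, J.~Eising, H.~L. Trentelman, and M.~K. Camlibel. Data informativity: A new perspective on data-driven analysis and control. \emph{IEEE Transactions on Automatic Control}, 65(11), 2020.

\bibitem[Xu et~al.(2014)]{xu}
W.~Xu, E.-W. Bai, and M.~Cho. System identification in the presence of outliers and random noises: A compressed sensing approach. \emph{Automatica}, 50(11), 2014.

\bibitem[Yan et~al.(2025)]{yan}
J.~Yan, I.~Markovsky, and J.~Lygeros. Secure data reconstruction: A direct data-driven approach. arXiv:2502.00436, 2025.

\end{thebibliography}

\end{document}
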